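# The Price of Reducing Experiment Design to Regret Minimization in Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

To explore an unknown system well for a given task, one must first learn how to explore it. Wagenmaker, Shi and Jamieson (2023) reduce this experiment design problem to regret minimization in arbitrary dynamical systems. Their reduction converges at rate $T^{-1/3}$ and has a burn-in of high polynomial degree. We determine how far it can be improved.

Suppose the features have dimension $d$, the minimum eigenvalue $\lambda$ is achievable, and every fixed quadratic cost can be optimized with regret $C\sqrt T$. Up to logarithmic factors, learning a weighted $A$-optimal design to within ratio $\kappa$ takes $(1+d/\kappa)C^2/\lambda^2$ episodes when $\kappa\ge2$, and $\min\{d/\eta^3,d^2/\eta^2\}C^2/\lambda^2$ episodes when $\kappa=1+\eta\le2$. A black-box reduction attains these bounds, and no learner can beat them in the worst case. We also show that the dimension-free rate $T^{-1/3}$ is optimal, already for a scalar-state system with Gaussian noise.

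## 1 Introduction

Wagenmaker, Shi and Jamieson (2023), henceforth WSJ, study learning to control systems of the form
$$x_{h+1}=A_\star\phi(x_h,u_h)+w_h. \tag{1.1}$$
They show that the optimal excess control cost is governed by a design problem: minimize $\operatorname{tr}(\mathcal H\Lambda^{-1})$ over the feature covariances $\Lambda$ that exploration policies can produce, where $\mathcal H$ encodes the task. The feasible set depends on the unknown dynamics. Their routine DynamicOED handles this by running the Frank–Wolfe method, with a regret minimizer solving each linear subproblem. It applies to any dynamical system, and it raises two questions.

***Is the rate $T^{-1/3}$ an artifact of Frank–Wolfe?*** The regret minimizer converges at rate $T^{-1/2}$, and DynamicOED restarts it at every iteration. One might expect a better algorithm to recover $T^{-1/2}$.

***How many episodes does it take to learn a good design?*** WSJ bound this burn-in by an unspecified polynomial. The bound for its first subroutine already contains the term $(d/\lambda)^{18}$ (their Appendix C.2).

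Define
$$\mathcal N(\kappa):=\frac{C^2}{\lambda^2}\cdot\begin{cases}1+d/\kappa, & \kappa\ge2,\\ d/\eta^3, & \kappa=1+\eta,\ \ 1/d\le\eta<1,\\ d^2/\eta^2, & \kappa=1+\eta,\ \ 0<\eta<1/d.\end{cases}$$
Our contributions are as follows.

1. We give a reduction that learns a design of approximation ratio $\kappa$ in $\widetilde O(\mathcal N(\kappa))$ episodes (Theorem 1).
2. We prove a matching lower bound in all three regimes (Theorem 2). It holds for every learner, including those that know the class of systems and never call the oracle. It also limits how soon the instance-optimal control cost can be reached (Corollary 1).
3. We show that the $T^{-1/3}$ guarantee of DynamicOED is optimal up to logarithms, even within the model (1.1) (Theorem 3).

### 1.1 Motivating Example

Consider a scalar state with $N$ actuators. The learner plays $u\in\{\pm e_1,\dots,\pm e_N\}$ and observes $x=\varepsilon\langle\xi,u\rangle+w$, where the signs $\xi\in\{\pm1\}^N$ are unknown. The features record which actuator was used and whether $x>0$.

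For a fixed quadratic cost in these features, the best actuator is known in advance. Only its sign must be learned, so the regret is $O(\sqrt T)$ for every $N$ and $\varepsilon$. Now take a design objective that rewards both the event $x>0$ and an even use of the actuators. Accuracy $\varepsilon$ requires about $1/\varepsilon$ actuators, each driven with the right sign, and each sign costs $1/\varepsilon^2$ episodes. The design problem therefore needs $1/\varepsilon^3$ episodes.

## 2 Related Work

**Experiment design in unknown systems.** DynamicOED extends a method of Wagenmaker and Jamieson (2022) for linear MDPs, and is related to the convex RL methods of Hazan et al. (2019) and Zahavy et al. (2021). Lee et al. (2024) treat dynamics that are nonlinear in the parameters, also with a polynomial burn-in. Mhammedi et al. (2023) build policy covers from policy optimization calls. Al-Marjani et al. (2023) obtain near-optimal coverage in tabular MDPs, using a learner with first-order regret under changing rewards. That oracle is stronger than the one considered here. To our knowledge, no earlier lower bound addresses what the oracle of WSJ makes possible.

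**Lower bounds for linear oracles.** Jaggi (2013) and Lan (2013) bound the number of linear minimizations by a sparsity argument, and Theorem 3 borrows their quadratic objective. Weibel et al. (2026) and Sinha (2026) prove lower bounds for online learning with a linear oracle. These results count oracle calls, whereas ours count episodes and do not restrict the learner. The closest statistical separation is that of Jin et al. (2020), between reward-free and reward-aware tabular RL. In our setting the learner is given a single objective in advance.

**Optimal design with known vectors.** Our second phase is the vertex-direction method (Fedorov, 1972), analyzed with the log-determinant potential (Abbasi-Yadkori et al., 2011). Nikolov et al. (2019) and Madan et al. (2019) identify the role of support size $d/\eta$ in $A$-optimal design. From the former we borrow the complete graph as a hard design instance.

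## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the operator or Euclidean norm and $\langle Q,\Lambda\rangle=\operatorname{tr}(Q\Lambda)$. The letter $c$ denotes a positive universal constant, and always $\delta\le1/3$.

**Setting.** As in Section 5 of WSJ, episodes start at a fixed $x_1$ and follow $x_{h+1}=f_h(x_h,u_h,w_h)$ for $H$ steps. The dynamics are an unknown member of a class $\mathcal F$, and the feature map $\phi\in\mathbb R^d$ is known. For a trajectory $\tau$ and an exploration policy $\pi$, set
$$\psi(\tau)=\sum_{h=1}^H\phi(x_h,u_h)\phi(x_h,u_h)^\top,\qquad \Lambda_\pi=\mathbb E_\pi[\psi(\tau)].$$
A mixture $\omega$ of policies has covariance $\Lambda_\omega=\mathbb E_{\pi\sim\omega}\Lambda_\pi$. Let $\Omega$ be the set of all $\Lambda_\omega$, and let $V(Q)=\sup_{\Lambda\in\Omega}\langle Q,\Lambda\rangle$.

Given a nonzero $\mathcal H\succeq0$, let $\Phi(\Lambda)=\operatorname{tr}(\mathcal H\Lambda^{-1})$, extended to singular $\Lambda$ as $\lim_{t\downarrow0}\Phi(\Lambda+tI)$. The learner interacts with the system and returns a mixture $\omega$. Its **ratio** is $\Phi(\Lambda_\omega)/\inf_\Omega\Phi$.

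### 3.1 Regularity Assumptions

**Assumption 1 (Bounded and Excitable Features).** Every trajectory has $\operatorname{tr}\psi(\tau)\le1$. Some $\Lambda\in\Omega$ satisfies $\Lambda\succeq\lambda I$, for a known $\lambda>0$.

It follows that $\lambda\le1/d$ and that
$$V(Q)\ge\lambda\operatorname{tr}Q\ge\lambda\|Q\|\qquad\text{for all }Q\succeq0. \tag{3.1}$$

**Assumption 2 (Regret Oracle).** There are $C\ge1$, $p>0$ and a learner with the following property. Given $K$, $\delta$ and a symmetric $Q$ with $\|Q\|\le1$, on every system in $\mathcal F$ it plays policies $\pi_1,\dots,\pi_K$ such that, with probability at least $1-\delta$,
$$\sum_{k=1}^K\big(V(Q)-\langle Q,\Lambda_{\pi_k}\rangle\big)\le C\sqrt K\log^p(K/\delta).$$

After rescaling $\phi$, this follows from Assumption 8 of WSJ with regret exponent $1/2$. Their assumption also allows step-dependent quadratic costs whose sum is bounded by one. All our hard instances satisfy that stronger form.

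## 4 Optimal Experiment Design from a Regret Oracle

### 4.1 Algorithm and Upper Bound

Fix a target ratio $\kappa>1$ and let $\eta=\min\{1,\kappa-1\}$. Let $\mathcal L$ be a large enough constant times a large enough power of $\log\frac{C}{\lambda\delta\eta}$, both depending only on $p$. The notation $\widetilde O$ hides such factors.

The subroutine $\mathrm{Call}(Q,\varepsilon)$ runs the oracle on $Q/\|Q\|$ for $\lceil\mathcal L(C^2/\varepsilon^2+1/\lambda)\rceil$ episodes and returns the average $\widehat\Lambda$ of the observed $\psi(\tau)$. The *policy of the call* is the uniform mixture of the policies it played. Let $J$ be the least integer with $2^{-J}\le\lambda/(2J+2)$, and set $\mu_j=2^{-j}$.

> **Algorithm 1** (parameters $\zeta$ and $N$ are set in Appendix B)
>
> **Phase 1.** Set $\Sigma\leftarrow0$. For $j=0,\dots,J-1$, repeat
> $$Q\leftarrow\mu_j(\Sigma+\mu_jI)^{-2},\qquad\widehat\Lambda\leftarrow\mathrm{Call}(Q,\mu_j/4),\qquad\Sigma\leftarrow\Sigma+\widehat\Lambda$$
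> until $\langle Q,\widehat\Lambda\rangle\le3/4$.
>
> **Phase 2, if $\eta\ge1/d$.** Repeat $N$ times: $\Sigma\leftarrow\Sigma+\mathrm{Call}(\Sigma^{-1}\mathcal H\Sigma^{-1},\zeta\lambda)$. Return the mixture of the policies of all calls, with weights proportional to $8$ for Phase 1 and $1+\zeta$ for Phase 2.
>
> **Phase 2, if $\eta<1/d$.** Run the cutting-plane method of Appendix B.3.

Phase 1 lowers a regularizer gradually. At scale $\mu_j$ a call costs about $C^2/\mu_j^2$ episodes, and only about $\mu_j/\lambda$ calls are needed. The whole phase thus costs about as much as one call at accuracy $\lambda$. Phase 2 normalizes each cost by the current gradient, where DynamicOED uses a global bound.

**Theorem 1.** *Under Assumptions 1 and 2, for any nonzero $\mathcal H\succeq0$ and any $\kappa>1$, with probability at least $1-\delta$, Algorithm 1 runs for $\widetilde O(\mathcal N(\kappa))$ episodes and returns a mixture of ratio at most $\kappa$.*

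**Remark 4.1 (The model (1.1)).** Let $\|\phi\|\le B_\phi$ and $\|A_\star\|\le B_A$, let $d_x$ be the state dimension, and let $\lambda^\star_{\min}$ be the achievable minimum eigenvalue before rescaling. WSJ show that the algorithm of Kakade et al. (2020) is an oracle with $C^2=\widetilde O(H^2d(d+d_x+B_A))$. Their design objective has our form once the diagonal blocks of the model-task Hessian are summed. So their design step can be solved to ratio $2$ in $\widetilde O\big(H^4B_\phi^4d^2(d+d_x+B_A)/(\lambda^\star_{\min})^2\big)$ episodes. Unlike their routine, ours takes $\lambda$ as an input.

### 4.2 Lower Bounds on Learning Designs

**Theorem 2.** *Let $d\ge5$, $\lambda\le1/(4d)$, $C\ge1$ and $\kappa>1$. There are a matrix $\mathcal H$ and a class $\mathcal F$ with $H=2$, satisfying Assumptions 1 and 2 with $p=1/2$, such that the following holds. Every learner that runs for at most*
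$$c\,\mathcal N(\kappa)/\log(C/\lambda)$$
*episodes has, on some system in $\mathcal F$, ratio greater than $\kappa$ with probability at least $1/2$. If $\kappa\le1+1/128$, the logarithm can be removed. Otherwise $\mathcal H$ has rank one.*

Theorems 1 and 2 give the worst-case learning curve. Put $x=dC^2/(\lambda^2T)$. Up to logarithms, the best ratio after $T$ episodes exceeds one by
$$x\quad(1\le x\le d),\qquad x^{1/3}\quad(d^{-3}\le x\le1),\qquad(dx)^{1/2}\quad(x\le d^{-3}).$$

One optimization at accuracy $\lambda$ costs $C^2/\lambda^2$ episodes, so a constant ratio costs about $d$ such optimizations. This is true even when a single parameter matters to the task. In the hard instance, every policy that excites the relevant direction also excites a hidden nuisance direction. Many such policies are needed to average the nuisance away, and they can only be found one at a time.

The same instance bounds the control cost. Write $e_0$ for the relevant direction, so that $\mathcal H=e_0e_0^\top$. Add a state coordinate $\langle\theta,\phi\rangle+w$ as in (1.1), with $\theta$ unknown and $w$ standard Gaussian. The controller is a number $\hat u$ that must cancel $\theta_0=\langle\theta,e_0\rangle$, and its excess cost is $(\hat u-\theta_0)^2$. The instance-optimal benchmark is $\inf_\Omega\Phi/T\le1/(\lambda T)$.

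**Corollary 1.** *In this problem, for $C^2/\lambda^2\le T\le dC^2/\lambda^2$, every learner has on some instance an expected excess cost of at least*
$$\frac1{\lambda T}\cdot\frac{c\,dC^2}{\lambda^2T\log(C/\lambda)}.$$

The remaining coordinates of this system are not of the form (1.1). The corollary therefore limits extensions of WSJ's main theorem to systems that are only known to admit a regret oracle.

## 5 The Rate of DynamicOED Is Optimal

Theorem 3 of WSJ concerns the collected data $\widehat\Lambda_T=\frac1T\sum_t\psi(\tau_t)$ and a general convex objective $\Phi$. It gives $\Phi(\widehat\Lambda_T)-\min_\Omega\Phi=\widetilde O(T^{-1/3})$. The constant depends on the horizon, the smoothness $\beta$, the diameter $R$, the gradient bound $M$ and the regret constant $C_{\mathcal R}$, but not on the dimension.

**Theorem 3.** *For every $T\ge1$ there are a convex objective $\Phi$ and a class of systems of the form (1.1), with scalar state, standard Gaussian noise, $H=2$ and $d=\lceil T^{1/3}\rceil+1$, such that:*

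1. *Assumptions 7 and 8 of WSJ hold in the Frobenius norm, with $\beta=2$, $R\le6$, $M=4$ and regret $2\sqrt{K\log(1/\delta)}$.*
2. *Every learner has, on some system in the class,*
$$\mathbb E\,\Phi(\widehat\Lambda_T)-\min_\Omega\Phi\ge\tfrac1{72}T^{-1/3}.$$

This objective is bounded, so taking $\delta=1/T$ also rules out a better exponent in high probability. The third regime of Theorem 1 shows that a *returned mixture* can converge at rate $T^{-1/2}$ once $T$ is large relative to $d$. We do not settle whether the *collected data* can do so in fixed dimension.

## A Technical Tools

**Lemma A.1.** *Let $\Sigma\succ0$, $\Lambda\succeq0$, $B\succeq0$ and $\rho=\|\Sigma^{-1/2}\Lambda\Sigma^{-1/2}\|$. Then*
$$\operatorname{tr}B(\Sigma+\Lambda)^{-1}\le\operatorname{tr}B\Sigma^{-1}-\frac{\langle\Sigma^{-1}B\Sigma^{-1},\Lambda\rangle}{1+\rho},\qquad\log\frac{\det(\Sigma+\Lambda)}{\det\Sigma}\ge\frac\rho{1+\rho}.$$

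*Proof.* For $X=\Sigma^{-1/2}\Lambda\Sigma^{-1/2}$ we have $(I+X)^{-1}\preceq I-X/(1+\rho)$ and $\det(I+X)\ge1+\rho$. ∎

Write $F=1/\Phi$ and $F^\star=\sup_\Omega F$. Define the closed convex set
$$\mathcal Q=\{Q:\ Q\succeq XX^\top\text{ for some }X\text{ with }\operatorname{tr}(\mathcal H^{1/2}X)=1\}.$$

**Lemma A.2.** *We have $F(\Lambda)=\inf_{Q\in\mathcal Q}\langle Q,\Lambda\rangle$. Hence $F$ is monotone and homogeneous of degree one, and $V(Q)\ge F^\star$ on $\mathcal Q$. For $\Sigma\succ0$, the matrix $\Sigma^{-1}\mathcal H\Sigma^{-1}/\Phi(\Sigma)^2$ lies in $\mathcal Q$.*

*Proof.* For $\Lambda\succ0$, Cauchy–Schwarz gives $(\operatorname{tr}\mathcal H^{1/2}X)^2\le\Phi(\Lambda)\langle XX^\top,\Lambda\rangle$. Equality holds at $X=\Lambda^{-1}\mathcal H^{1/2}/\Phi(\Lambda)$, which also proves the last claim. For singular $\Lambda$, take the infimum over $\Lambda+tI$. ∎

**Lemma A.3.** *Let $0\preceq X_t\preceq bI$ be adapted $d\times d$ matrices with conditional means $\bar X_t$, and let $\zeta\in(0,1]$. Each of the following holds with probability at least $1-\delta$.*

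*(a) For fixed $K$, $\ \|\sum_{t\le K}(X_t-\bar X_t)\|\le b\sqrt{8K\log(2d/\delta)}$.*

*(b) For all $K$ simultaneously, $\ \sum_{t\le K}X_t\preceq(1+\zeta)\sum_{t\le K}\bar X_t+\frac b\zeta\log\frac d\delta\cdot I$.*

*Proof.* Part (a) is the matrix Azuma inequality (Tropp, 2012). For (b), take $b=1$. Then $\log\mathbb E_{t-1}e^{\zeta X_t}\preceq(e^\zeta-1)\bar X_t$. By Tropp (2011), $\operatorname{tr}\exp\sum_t(\zeta X_t-(e^\zeta-1)\bar X_t)$ is therefore a supermartingale starting at $d$. Apply Ville's inequality and $e^\zeta-1\le\zeta(1+\zeta)$. ∎

## B Proof of Theorem 1

Normalize $\operatorname{tr}\mathcal H=1$, so that $\lambda\le F^\star\le1$. Put $\mu=\mu_J$. Minimality of $J$ gives $\mu>\lambda/(4J)$, and $J=O(\log(2/\lambda))$.

For each call, let $\bar\Lambda\in\Omega$ be the covariance of its policy. By Assumption 2, the scalar Azuma inequality and Lemma A.3(a), with high probability
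$$\langle Q,\widehat\Lambda\rangle\ge V(Q)-\varepsilon\|Q\|,\qquad\|\widehat\Lambda-\bar\Lambda\|\le\varepsilon. \tag{B.1}$$
As long as (B.1) holds, the number of calls is bounded below by a fixed polynomial that we compute. We take a union bound over that many calls and two uses of Lemma A.3(b). For $\mathcal L$ large enough, the total failure probability is at most $\delta$. We work on the good event.

### B.1 Phase 1

Let $N_0$ be the number of calls in Phase 1. Let $\Sigma_0$ and $\bar\Sigma_0$ be the sums of their $\widehat\Lambda$ and $\bar\Lambda$.

**Lemma B.1.** *Phase 1 uses $\widetilde O(C^2/\lambda^2)$ episodes and $N_0=O(dJ^2)$ calls. Moreover, $\mu I\preceq\Sigma_0\preceq4\bar\Sigma_0$ and $V(\Sigma_0^{-1})\le4J$.*

*Proof.* We show by induction that, from the start of stage $j$ onward,
$$V\big((\Sigma+\mu_jI)^{-1}\big)\le j+1. \tag{B.2}$$
The left side decreases as $\Sigma$ grows, and the case $j=0$ is $V(I)\le1$.

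Consider the last call of stage $j$, made at the current $\Sigma$. Since $\|Q\|\le1/\mu_j$, the stopping rule and (B.1) give $V(Q)\le1$. Comparing eigenvalues,
$$(\Sigma+\mu_{j+1}I)^{-1}\preceq(\Sigma+\mu_jI)^{-1}+Q.$$
As $V$ is subadditive, (B.2) holds for $j+1$.

To count the calls in stage $j$, use the potential $\mu_j\operatorname{tr}(\Sigma+\mu_jI)^{-1}$. By (3.1) and (B.2), it starts below $\min\{d,(j+1)\mu_j/\lambda\}$. Apply Lemma A.1 to $\Sigma+\mu_jI$ and $\widehat\Lambda$, with $B=\mu_jI$. By (B.1) and (B.2), $\rho\le j+1+1/4$. So every call except the last lowers the potential by at least $\frac{3}{4(j+3)}$, and the stage has at most
$$1+2(j+3)\min\{d,(j+1)\mu_j/\lambda\}$$
calls. Each takes $\widetilde O(C^2/\mu_j^2+1/\lambda)$ episodes. Summing over $j$, with $\mu_j>\lambda/(4J)$ and $d\le1/\lambda$, gives both counts.

At the end, (3.1) and (B.2) give $\operatorname{tr}(\Sigma_0+\mu I)^{-1}\le(J+1)/\lambda\le1/(2\mu)$. Hence $\Sigma_0\succeq\mu I$. It follows that $\Sigma_0^{-1}\preceq2(\Sigma_0+\mu I)^{-1}$ and $V(\Sigma_0^{-1})\le4J$.

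Finally, each episode enters $\Sigma_0$ with a predictable weight of at most $\lambda/\mathcal L$. Lemma A.3(b) with $\zeta=1$ gives $\Sigma_0\preceq2\bar\Sigma_0+\frac\mu2I\preceq2\bar\Sigma_0+\frac12\Sigma_0$. ∎

### B.2 Phase 2 When $\eta\ge1/d$

Let $\Sigma_n=\Sigma_{n-1}+\widehat\Lambda_n$ be the iterates, and put $\rho_n=\|\Sigma_{n-1}^{-1/2}\widehat\Lambda_n\Sigma_{n-1}^{-1/2}\|$. We will choose $\zeta\in[\eta/8,1/2]$.

The $n$th call uses a multiple of $Q_n=\Sigma_{n-1}^{-1}\mathcal H\Sigma_{n-1}^{-1}/\Phi(\Sigma_{n-1})^2\in\mathcal Q$. By (B.1), (3.1) and Lemma A.2,
$$\langle Q_n,\widehat\Lambda_n\rangle\ge(1-\zeta)V(Q_n)\ge(1-\zeta)F^\star.$$
Lemma A.1 and the inequality $1/b\ge1/a+(a-b)/a^2$ then give
$$F(\Sigma_n)\ge F(\Sigma_{n-1})+\frac{(1-\zeta)F^\star}{1+\rho_n}.$$

Each episode of this phase has weight at most $\zeta^2\lambda^2/\mathcal L$. By Lemma A.3(b), $\sum_n\widehat\Lambda_n\preceq(1+\zeta)\sum_n\bar\Lambda_n+\mu I$. With Lemma B.1, this yields $\Sigma_N\preceq8\bar\Sigma_0+(1+\zeta)\sum_n\bar\Lambda_n$. The returned mixture therefore satisfies
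$$\frac{F(\Lambda_\omega)}{F^\star}\ge\frac{(1-\zeta)\sum_{n\le N}(1+\rho_n)^{-1}}{8N_0+(1+\zeta)N}. \tag{B.3}$$

**Case $\kappa\ge133J$.** Take $\zeta=1/2$ and $N=\lceil133JN_0/\kappa\rceil\le N_0$. By Lemma B.1 and (B.1), $\rho_n\le4J+\zeta\lambda/\mu\le6J$. So (B.3) is at least $N/(133JN_0)\ge1/\kappa$. The phase costs $\widetilde O((1+d/\kappa)C^2/\lambda^2)$ episodes.

**Case $\kappa<133J$.** Take $\zeta=\eta/8$, and let $N$ be the least integer with $\zeta N\ge\max\{8N_0,\ d\log(1+N/\mu)\}$. Then $N=\widetilde O(d/\eta)$. By Lemma A.1,
$$\sum_n\frac{\rho_n}{1+\rho_n}\le\log\frac{\det\Sigma_N}{\det\Sigma_0}\le d\log(1+N/\mu)\le\zeta N.$$
So (B.3) is at least $(1-\zeta)^2/(1+2\zeta)\ge1-4\zeta\ge1/(1+\eta)$. The phase costs $\widetilde O(dC^2/(\lambda^2\eta^3))$ episodes, which is $\widetilde O(\mathcal N(\kappa))$ in this range.

### B.3 Phase 2 When $\eta<1/d$

Take $\zeta=\eta/8$. The uniform mixture of the Phase 1 policies has covariance $\Lambda_0\succeq\lambda_0I$, where $\lambda_0=\mu/(4N_0)$. Let
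$$R=\frac1{\zeta\lambda_0},\qquad\mathcal K_1=\{Q\in\mathcal Q:\operatorname{tr}Q\le R\}.$$
This is a convex body of dimension $D=d(d+1)/2$, since $\mathcal H\in\mathcal Q$ and $R>1$.

Put $\xi=\zeta\lambda/(2R)$ and $N=\lceil3D\log(1/\xi)\rceil$. For $n=1,\dots,N$, let $Q_n$ be the centroid of $\mathcal K_n$, and set
$$\check\Lambda_n=\mathrm{Call}(Q_n,\zeta\lambda/2)-\tfrac{\zeta\lambda}2I,\qquad\mathcal K_{n+1}=\{Q\in\mathcal K_n:\langle Q-Q_n,\check\Lambda_n\rangle\le0\}.$$
By (B.1) and (3.1), we have $\check\Lambda_n\preceq\bar\Lambda_n$, $\|\check\Lambda_n\|\le1$ and $\langle Q_n,\check\Lambda_n\rangle\ge(1-\zeta)F^\star$.

Suppose some $Q^\circ\in\mathcal K_1$ had $\langle Q^\circ,\check\Lambda_n\rangle<(1-2\zeta)F^\star$ for every $n$. On the set $Q^\circ+\xi(\mathcal K_1-Q^\circ)$, these inner products change by at most $2R\xi\le\zeta F^\star$. This set is therefore never cut, so $\operatorname{vol}\mathcal K_{N+1}\ge\xi^D\operatorname{vol}\mathcal K_1$. But a halfspace through the centroid retains at most a fraction $1-1/e$ of the volume (Grünbaum, 1960), and $(1-1/e)^N<\xi^D$. This is a contradiction.

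By the minimax theorem, the probability vector $w$ that maximizes $\min_{Q\in\mathcal K_1}\langle Q,\sum_nw_n\check\Lambda_n\rangle$ attains at least $(1-2\zeta)F^\star$. Return the mixture with covariance
$$\Lambda_\omega=(1-\zeta)\sum_nw_n\bar\Lambda_n+\zeta\Lambda_0.$$
For $Q\in\mathcal K_1$ we get $\langle Q,\Lambda_\omega\rangle\ge(1-3\zeta)F^\star$. For $Q\in\mathcal Q\setminus\mathcal K_1$ we get $\langle Q,\Lambda_\omega\rangle\ge\zeta\lambda_0R=1\ge F^\star$. By Lemma A.2, the ratio is at most $1+\eta$. The phase costs $\widetilde O(d^2C^2/(\lambda^2\eta^2))$ episodes. ∎

## C Proofs of Theorem 2 and Corollary 1

In both constructions, a state consists of a vector $z$ in the unit ball and a message, and its feature is $z$. The initial state has $z=0$, and only the first input matters. Hence $\psi(\tau)=zz^\top$ for the second state. Every cost admitted by WSJ's Assumption 8 then has the form $\langle Q,\psi\rangle$ with $\|Q\|\le1$, so it suffices to check our Assumption 2.

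We draw the system at random and bound the average failure probability. Some fixed system then has at least that failure probability.

### C.1 Ratios $\kappa=1+\eta$ with $\eta\le1/128$

**The system.** Let $\varepsilon=32\eta$ and $m=\lfloor C^2/(\lambda\varepsilon)^2\rfloor\ge64$. Each edge $e=\{i,j\}$ of the complete graph on $[d]$ has a vector $b_e=e_i-e_j$ and a secret key in $[m]$. An input is an edge together with a guess. It *clicks* if the guess is the key, and the message reports whether it clicked. The feature is
$$z=\begin{cases}b_e/\sqrt2&\text{with probability }1/2,\\ \mathbf 1/\sqrt d&\text{with probability }\lambda(1+\varepsilon\mathbb 1\{\text{click}\}),\\0&\text{otherwise.}\end{cases}$$

Put $P_1=\mathbf 1\mathbf 1^\top/d$ and $P=I-P_1$. A mixture with edge marginal $w$ and click probability $\chi$ has covariance
$$\Lambda=\frac{Y}{2(d-1)}+\lambda(1+\varepsilon\chi)P_1,\qquad Y:=\frac{d-1}2\sum_ew_eb_eb_e^\top.$$
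Here $Y$ acts on $\mathbf 1^\perp$ and has trace $d-1$. For uniform $w$ we have $Y=P$, so Assumption 1 holds.

Take $\mathcal H=P/(2(d-1)^2)+\lambda(1+\varepsilon)P_1$. Then
$$\Phi(\Lambda)=1+\Delta(w)+\frac{1+\varepsilon}{1+\varepsilon\chi},\qquad\Delta(w):=\frac{\operatorname{tr}Y^+}{d-1}-1\ge0, \tag{C.1}$$
where $\Delta=\infty$ if $Y$ is singular on $\mathbf 1^\perp$. Thus $\min_\Omega\Phi=2$.

**The oracle.** Given $Q$, choose the edge that maximizes $b_e^\top Qb_e$. The sign of $\langle Q,P_1\rangle$ determines whether a click is desirable. Try keys until the desired outcome occurs, and then repeat that input. The regret is at most $\lambda\varepsilon\min\{K,m\}\le\lambda\varepsilon\sqrt{mK}\le C\sqrt K$.

**Lemma C.1.** *If an edge set $S$ has $|S|\le N\le d(d-1)/16$ and $w(S)\ge1/2$, then $\Delta(w)\ge\min\{\frac1{32},\frac d{2048N}\}$.*

*Proof.* Assume $\Delta$ is finite. Then $(d-1)\Delta=\operatorname{tr}((Y-P)Y^+(Y-P))$. By Cauchy–Schwarz, every symmetric $Z$ satisfies
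$$\langle Z,Y-P\rangle^2\le(d-1)\,\Delta\operatorname{tr}(ZYZ). \tag{C.2}$$
Let $U$ be the set of vertices whose degree in $S$ exceeds $D=32N/d$. Then $|U|\le d/16$.

Suppose first that the edges meeting $U$ have mass at least $1/4$. Take $Z=\operatorname{diag}(\mathbb 1_U)$ and $u=\frac12\sum_ew_e|e\cap U|\ge1/8$. Then $\langle Z,Y\rangle=\operatorname{tr}(ZYZ)=(d-1)u$ and $\langle Z,P\rangle\le(d-1)/16$. So (C.2) gives $\Delta\ge(u-1/16)^2/u\ge1/32$.

Otherwise, the set $S'$ of edges in $S$ that avoid $U$ has mass at least $1/4$. Let $-Z$ be its adjacency matrix. Then
$$\langle Z,Y\rangle=(d-1)w(S')\ge\frac{d-1}4,\qquad\langle Z,P\rangle=\frac{2|S'|}d\le\frac{d-1}8.$$
Also $\|Zb_e\|^2\le2D$ for every edge, so $\operatorname{tr}(ZYZ)\le(d-1)D$. Now (C.2) gives $\Delta\ge1/(64D)$. ∎

**The lower bound.** Draw the keys independently and uniformly. Call an edge *exposed* once it has clicked or at least $m/2$ distinct keys have been tried on it. Given the history, the key of an unexposed edge is uniform on more than $m/2$ values.

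Let $S$ be the set of edges exposed after $T$ episodes. In expectation, at most $2T/m$ edges are exposed by a click. At most $2T/m$ more are exposed by exhaustion. The expected mass that $\omega$ puts on correct keys outside $S$ is at most $2/m$. By Markov's inequality, with probability at least $3/4$,
$$|S|\le32T/m,\qquad\chi\le w(S)+16/m.$$

Set $N=\min\{d/(8192\eta),\ d(d-1)/16\}$ and suppose $T\le Nm/32$. There are two cases on this event.

- If $\chi\le3/4$, the last term of (C.1) is at least $1+\varepsilon/8=1+4\eta$.
- If $\chi>3/4$, then $w(S)\ge1/2$, and Lemma C.1 gives $\Delta\ge4\eta$.

In both cases the ratio is at least $1+2\eta$. Finally, $Nm/32\ge c\,\mathcal N(1+\eta)$. ∎

### C.2 Ratios $\kappa>1+1/128$

**The system.** Write $\mathbb R^d=\mathbb Re_0\oplus E$ and take $\mathcal H=e_0e_0^\top$. Set $n=d-1$, $m=\lceil n/2\rceil$ and
$$L=\log\frac{8d^3C^2}{\lambda^2},\qquad s^2=\min\Big\{1,\frac{4L}n\Big\},\qquad\mu=4\lambda,\qquad q=\frac{2\mu}{s^2},\qquad r=\frac{18\mu^2}{C^2}.$$
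The hypotheses ensure that $\mu n$, $q$ and $r$ are at most one, and that $s^2m\ge2$.

A system is specified by orthonormal vectors $g_1,\dots,g_m\in E$. Put $a_j=(se_0+g_j)/\sqrt2$. An input consists of a *play* and a *query*. The play determines the feature:

- If the play is a subspace $U\subseteq E$, then with probability $\mu\dim U$ the feature is uniform on the unit sphere of $U$, and otherwise it is zero. The covariance is $\mu P_U$, where $P_U$ projects onto $U$.
- If the play is the vector $g_j$, the feature is $a_j$ with probability $q$, and otherwise zero.
- Any other unit vector of $E$ gives feature zero.

The query is a symmetric matrix $Q$ with $\|Q\|\le1$, and it determines the message. Let $Q_E$ be the compression of $Q$ to $E$. The best subspace play has value $b(Q)=\mu\operatorname{tr}(Q_E)_+$, and playing $g_j$ has value $v_j(Q)=q\,a_j^\top Qa_j$. The message has two parts:

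- *Alarms.* It lists every $g_j$ with $v_j(Q)>b(Q)+3\mu$.
- *Hint.* With probability $r$, independently of everything else, it also reveals the $g_j$ with the largest $v_j(Q)$, ties being broken by index.

**Excitation.** Play $E$ with probability $1/2$ and a uniformly chosen $g_j$ otherwise. Let $y=y_0e_0+y'$ with $y'\in E$. Using $(a+b)^2\ge a^2/2-b^2$ and Bessel's inequality,
$$y^\top\Lambda y\ge\frac q4\Big(\frac{s^2y_0^2}2-\frac{\|y'\|^2}m\Big)+\frac\mu2\|y'\|^2\ge\frac\mu4\|y\|^2=\lambda\|y\|^2.$$
So Assumption 1 holds, and $\inf_\Omega\Phi\le1/\lambda$.

**The oracle.** Given $Q$, always query $Q$, and choose the best play among the subspaces and the vectors revealed so far. If the best $g_j$ raises an alarm, the total regret is at most one. Otherwise the regret is at most $3\mu$ per episode until the first hint, and zero afterwards. With probability $1-\delta$, that hint arrives within $2\log(1/\delta)/r$ episodes. The regret is then at most $3\mu\sqrt{2K\log(1/\delta)/r}=C\sqrt{K\log(1/\delta)}$.

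**Lemma C.2.** *Let the orthonormal frame be uniformly random, and let $T\le dC^2/\lambda^2$. For any learner, with probability at least $3/4$, every $g_j$ that is played or has positive mass under $\omega$ was revealed by a hint.*

*Proof.* Fix $j$. Run the learner, with the same randomness, on the system from which $g_j$ has been deleted. The two runs agree until $g_j$ is played, raises an alarm or is given as a hint.

The deleted run depends on the frame only through the other vectors. Given those vectors, $g_j$ is uniform on the unit sphere of a subspace of dimension $n-m+1\ge\max\{3,n/2\}$. Almost surely, $g_j$ is therefore neither a play of the deleted run nor an atom of its output.

Now fix a query $Q$ of the deleted run. For any $u$ with $\|u\|\le1$, the spherical cap bound (Ball, 1997, Lemma 2.2) gives
$$\mathbb P(|u^\top g_j|>s)\le2e^{-L}.$$
When $s=1$ this event is empty. Apply the bound to $Qe_0$ and to an orthonormal eigenbasis of $Q_E$. Except with probability $2de^{-L}$,
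$$v_j(Q)=\frac q2\big(s^2e_0^\top Qe_0+2s\,e_0^\top Qg_j+g_j^\top Qg_j\big)\le\frac{qs^2}2\big(3+\operatorname{tr}(Q_E)_+\big)=3\mu+b(Q),$$
so $g_j$ raises no alarm. A union bound over $j$ and the $T$ queries costs $2dmTe^{-L}\le1/4$.

Outside this event, for each $j$, either $g_j$ is hinted in the true run or the two runs coincide. ∎

**The lower bound.** Let $S$ index the hinted vectors, and let $k=|S|$. Since $\mathbb Ek\le rT$, with probability at least $1/2$ we have both $k\le4rT$ and the conclusion of Lemma C.2. On this event, put
$$y=e_0-s\sum_{j\in S}g_j.$$
Then $a_j^\top y=0$ for all $j\in S$. Only subspace plays contribute to $y^\top\Lambda_\omega y$, so $y^\top\Lambda_\omega y\le\mu s^2k$. By Cauchy–Schwarz,
$$\Phi(\Lambda_\omega)\ge\frac{(e_0^\top y)^2}{y^\top\Lambda_\omega y}\ge\frac1{\mu s^2k}.$$
The ratio is thus at least $1/(4s^2k)\ge n/(16Lk)$, and it is infinite when $k=0$. It exceeds $\kappa$ whenever
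$$T<\frac{C^2}{1152\lambda^2}\max\Big\{1,\frac{n}{16L\kappa}\Big\}.$$
Since $L=O(\log(C/\lambda))$, this completes the proof of Theorem 2. ∎

### C.3 Proof of Corollary 1

Draw $\theta\sim N(0,I)$ independently of the frame. Lemma C.2 still applies, with $\theta$ included in the shared randomness. By Lemma A.3(b), with probability at least $7/8$, the features from subspace plays satisfy $\sum z_tz_t^\top\preceq(2\mu T+\log8d)I$. This event and the event of Appendix C.2 hold together with probability at least $3/8$.

Given the frame and the history, $\theta$ is Gaussian with precision $I+\sum_tz_tz_t^\top$. With $y$ as above, the posterior variance of $\theta_0$ is at least
$$\frac1{\|y\|^2+\sum_t(z_t^\top y)^2}\ge\frac1{1+s^2k(1+2\mu T+\log8d)}.$$
We have $s^2k=O(L\lambda^2T/(dC^2))$. Since $\lambda T\ge1/\lambda\ge4d$, the bracket is $O(\lambda T)$, and also $L\lambda^3T^2/(dC^2)\ge1$. The Bayes risk is therefore at least $c\,dC^2/(L\lambda^3T^2)$. ∎

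## D Proof of Theorem 3

**The system.** Let $N=\lceil T^{1/3}\rceil$ and $\varepsilon=T^{-1/3}/12$. Inputs lie in $\{0,\pm e_1,\dots,\pm e_N\}$. Exploration policies play a nonzero input at step 1 and zero at step 2. Take
$$x_1=0,\qquad\phi(x,u)=(\mathbb 1\{x>0\},u),\qquad A_\star=(0,\varepsilon\xi^\top),\qquad\xi\in\{\pm1\}^N.$$
Index the features by $0,\dots,N$, and let
$$\Phi(\Lambda)=\sum_{i=1}^N\Lambda_{ii}^2-\Lambda_{00}.$$
This function is convex and $2$-smooth. For arbitrary states and inputs, $\operatorname{tr}\psi\le4$ and $\psi_{ii}\le2$, which gives $R\le6$ and $M=4$.

Let $\gamma=\mathbb P(0<N(0,1)<\varepsilon)\in[\varepsilon/3,\ 0.4\varepsilon]$. Then $\mathbb P(x_2>0\mid u_1)=\frac12+\gamma\langle\xi,u_1\rangle$, so $\min_\Omega\Phi=\frac1N-\frac12-\gamma$.

**The oracle.** An admissible cost of playing $\pm e_i$ equals $(Q_1)_{ii}+(Q_2)_{00}\mathbb 1\{x_2>0\}$, with $|(Q_2)_{00}|\le1$. Choose $i$ to minimize $(Q_1)_{ii}$. Play $e_i$ for $n_1=\lceil2\varepsilon^{-2}\log(1/\delta)\rceil$ episodes. The sign of the average of $x_2$ equals $\xi_i$ with probability at least $1-\delta$. Then commit to the better of $\pm e_i$. The regret is at most
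$$2\gamma\min\{K,n_1\}\le2\gamma\sqrt{Kn_1}\le2\sqrt{K\log(1/\delta)}.$$

**The lower bound.** Draw $\xi$ uniformly. Let $u^t$ be the first input of episode $t$, let $T_i$ count the uses of actuator $i$, and put $G=\sum_i(T_i/T-1/N)^2$. Then
$$\mathbb E\,\Phi(\widehat\Lambda_T)-\min_\Omega\Phi=\mathbb EG+\gamma\Big(1-\frac1T\,\mathbb E\sum_t\langle\xi,u^t\rangle\Big). \tag{D.1}$$

Generate independent $y_{i,1},y_{i,2},\dots\sim N(\varepsilon\xi_i,1)$ in advance, so that the $n$th play of $\pm e_i$ returns $\pm y_{i,n}$. After $n$ uses of actuator $i$, the posterior mean of $\xi_i$ is $M_{i,n}=\tanh(\varepsilon\sum_{l\le n}y_{i,l})$. Put $n_0=2T/N$, so that $\varepsilon\sqrt{n_0}\le\sqrt2/12$. For $n\le n_0$,
$$\mathbb E|M_{i,n}|\le\varepsilon(\varepsilon n+\sqrt n)\le2\varepsilon\sqrt{n_0}.$$
We use $M_{i,0}=0$, and bound $|M_{i,n}|$ by one for $n\ge n_0$. This gives
$$\mathbb E\sum_t\langle\xi,u^t\rangle\le\mathbb E\sum_i\sum_{n<T_i}|M_{i,n}|\le2Nn_0\,\varepsilon\sqrt{n_0}+\mathbb E\sum_i(T_i-n_0)_+\le\frac T2+\frac{NT}4\,\mathbb EG.$$
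The last step applies $(a-b)_+\le a^2/(4b)$ with $a=T_i-T/N$ and $b=T/N$.

Since $\gamma N\le1$, the right side of (D.1) is at least $\gamma/2\ge T^{-1/3}/72$. Some fixed $\xi$ attains at least this average. ∎
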